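\documentclass[12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Hist}{\mathcal H}
\newcommand{\fpl}{\mathrm{FPL}}
\newcommand{\bfpl}{\mathrm{bFPL}}

\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}[Prop]{Theorem}
\newenvironment{Proof}{\medskip\noindent\textbf{Proof.} }
  {\hspace*{0mm}\hfill$\Box$\medskip}

\begin{document}

\title{A Direct FPL Analysis for Adaptive Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret bounds for ``Follow the Perturbed Leader'' (FPL) are usually obtained by
comparison with an algorithm that looks one step ahead, or by differentiating a
smoothed potential twice. We show that Poland's bound of
$4(Tn\sqrt{\log n})^{2/3}$ for FPL against an adaptive $n$-armed bandit needs
neither. It is enough to follow the best score, which the algorithm computes
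anyway. After a normalization, this score starts at zero and grows on average by
at least the true cost of the leader, unless the runner-up is close. For the
same algorithm and parameters, the argument gives the constant $\frac52$ in
place of $4$. With a few more lines it also gives Poland's
$O(\sqrt{Tn\log n})$ bound for the variant that learns from every round.
\end{abstract}

\section{Introduction}\label{secIntro}

In the adversarial bandit problem, a \emph{master} algorithm repeatedly selects
one of $n$ \emph{experts} and pays its cost, without learning what the others
would have cost. Its \emph{regret} is the amount by which its total cost exceeds
that of a reference expert. The costs may come from an \emph{adaptive
adversary}, who reacts to the master's earlier decisions. Auer et al.\
\cite{ACFS02} solved this problem by feeding unbiased cost estimates to a
weighted forecaster.

\emph{Follow the Perturbed Leader} (FPL), due to Hannan \cite{Han57} and Kalai
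and Vempala \cite{KV05}, instead adds noise to the cumulative costs and picks
the minimizer. Bandit versions with separate exploration rounds were given in
\cite{AK04,MB04}. The main theorem of Poland \cite[Theorem~2]{Pol05} states that
such a version, run without knowledge of the horizon $T$, has regret at most
$4(Tn\sqrt{\log n})^{2/3}$ against any adaptive adversary. Dani and Hayes
\cite{DH06} obtained the rate $T^{2/3}$ for general linear problems.

Two methods are available for proving such bounds. The first
\cite{KV05,HP05,Pol05,NB16} freezes the perturbation and introduces an
infeasible FPL that knows the next cost vector. An induction bounds the regret
of the infeasible algorithm, with a correction for each change of the learning
rate. Then the selection probabilities of the two algorithms are compared. The
second method \cite{ALST14,ALT15}, which is also used in recent work such as
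\cite{Wei26}, takes the expected best score as a potential. One identifies its
gradient with the selection probabilities, bounds its Hessian through the hazard
rate of the noise, and integrates twice. Changes of the learning rate require a
further lemma.

In this note we give a shorter route, based on two observations. First, if the
perturbations are measured from their maximum, then FPL decides exactly as
before, but lowering the learning rate can only raise the scores. Hence no
correction terms arise (Section~\ref{secFPL}). Second, exploration is
independent of the current perturbation. We can therefore fix the perturbation
that was actually drawn and ask whether exploration hits the leader. Averaging
over this single event returns the leader's \emph{true} cost, truncated at a
multiple of its lead over the runner-up. This proves Poland's theorem with no
auxiliary algorithm, derivative, or second moment (Section~\ref{secMain}).
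Section~\ref{secAll} derives his $O(\sqrt T)$ bound from the same two
propositions.

The remaining ingredients are known, and we include their proofs. That the lead
is rarely small is the memorylessness argument of \cite{KV05}; see also
\cite[Theorem~4]{HP05}. Leads play a similar role for other perturbations in
\cite{DLN13,BH26}. The expectation of our best score is, up to sign and an
additive term, the potential of \cite{ALST14}, and a telescoping sum of best
scores underlies both methods above. Our contribution is the shortcut given by
the two observations.

\section{FPL: lead $\Rightarrow$ progress}\label{secFPL}

There are $n\geq2$ experts, and $c_t\in[0,1]^n$ is the cost vector at time $t$.
We use the notation of \cite{Pol05}: $c_{1:t}=c_1+\dots+c_t$ and
$c_{<t}=c_{1:t-1}$. Logarithms are natural, and $x^+=\max\{x,0\}$. The adversary
may randomize and may base $c_t$ on everything that happened before time $t$.
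Let $\Hist_t$ denote this past together with $c_t$. The master's random draws at
time $t$ are independent of each other and of $\Hist_t$.

FPL works with estimates $\hat c_t\in[0,\infty)^n$ of the costs and with fixed
learning rates $\eta_1\geq\eta_2\geq\dots>0$. At time $t$ it draws a vector
$q_t$ of $n$ independent exponential variables of mean $1$. The \emph{leader}
$I_t$ is the expert $j$ that minimizes $\hat c^j_{<t}-q^j_t/\eta_t$. (Ties have
probability zero.) Adding the same number for all experts changes nothing, so we
may define the \emph{scores} as
\begin{equation}\label{eqScore}
s_t^j=\hat c^j_{<t}+\frac{z_t^j}{\eta_t},
\qquad\mbox{where}\quad z_t^j=\max_k q_t^k-q_t^j\geq0 .
\end{equation}
Here $\E z_t^j\leq\log n$, because
$\max_kq_t^k\leq\log n+\sum_k(q_t^k-\log n)^+$ and each term of the sum has mean
$\frac1n$. Let $m_t=\min_js_t^j$ be the \emph{best score}, and note that
$m_1=0$. The \emph{lead} $\Delta_t$ is the second smallest score minus $m_t$.

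\begin{Prop}\label{propLead} (The lead is rarely small)
Fix the value of $\hat c_{<t}$. For every $a\geq0$ and every expert $j$,
\[
\Prob(I_t=j,\ \Delta_t>a)\geq(1-\eta_ta)\,\Prob(I_t=j).
\]
Summing over $j$ gives $\Prob(\Delta_t\leq a)\leq\eta_ta$.
\end{Prop}

\begin{Proof}
Fix also $q_t^k$ for all $k\neq j$. There is then a real threshold $b$ such that
$j$ leads when $q_t^j>b$, and leads by more than $a$ when $q_t^j>b+\eta_ta$. The
ratio of the two probabilities is
$e^{-(b+\eta_ta)^+}/e^{-b^+}\geq e^{-\eta_ta}\geq1-\eta_ta$.
\end{Proof}

\begin{Prop}\label{propProgress} (Progress of the best score)
Suppose that the estimates have finite means and that each $q_t$ is independent
of $(\hat c_1,\dots,\hat c_t)$. Then
\[
\sum_{t=1}^T\E\min\{\hat c_t^{I_t},\Delta_t\}
\leq\E\min_i\hat c^i_{1:T}+\frac{\log n}{\eta_T}.
\]
\end{Prop}

\begin{Proof}
Let $m_t'=\min_j\{\hat c^j_{1:t}+z_t^j/\eta_t\}$ be the best score after
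$\hat c_t$ is added to $s_t$. The leader then has score $m_t+\hat c_t^{I_t}$,
and every other expert has score at least $m_t+\Delta_t$. So
\[
\min\{\hat c_t^{I_t},\Delta_t\}\leq m_t'-m_t .
\]
Moreover $\E m_t'\leq\E m_{t+1}$. Indeed, replacing $z_t$ by $z_{t+1}$ preserves
the distribution of $m'_t$, since both are independent of $\hat c_{1:t}$, and
replacing $\eta_t$ by $\eta_{t+1}$ lowers no score, since $z_{t+1}\geq0$. As
$m_1=0$, the sum is at most $\E m_T'$. Bound $m_T'$ by its term at a minimizer
of $\hat c_{1:T}$, an index which is independent of $z_T$.
\end{Proof}

The hypothesis allows $\hat c_t$ to depend on $q_1,\dots,q_{t-1}$ in any way.
This is why an adaptive adversary will need no separate treatment.

\section{The bandit strategy with exploration rounds}\label{secMain}

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
For $t=1,2,3,\ldots$\\
\hspace*{1.5em}draw $q_t$, find the leader $I_t$, and let $\hat c_t=0$\\
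\hspace*{1.5em}With probability $1-\gamma_t$ (exploit): play $I_t$\\
\hspace*{1.5em}Otherwise (explore): play a uniformly random expert $u_t$\\
\hspace*{3em}and let $\hat c_t^{u_t}=n\,c_t^{u_t}/\gamma_t$
\end{minipage}}
\caption{The algorithm bFPL of \cite{Pol05}. We determine the leader in
exploration rounds too, which has no effect on the play.}\label{figbFPL}
\end{center}
\end{figure}

Figure~\ref{figbFPL} shows the algorithm bFPL, whose cost at time $t$ we call
$c_t^{\bfpl}$. Each expert is explored with probability $\gamma_t/n$, so
$\E[\hat c_t\,|\,\Hist_t]=c_t$. The estimates up to time $t$ are determined by
$\Hist_t$ and the exploration draws at time $t$. They are thus independent of
$q_t$, and Proposition~\ref{propProgress} applies. The parameters below are
exactly those of \cite[Theorem~2]{Pol05}, where the bound is stated with
constant $4$ and for $T\geq(n\log n)^2$.

\begin{Theorem}\label{thMain}
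Let $g_t=(n^2\log n)^{1/3}\,t^{-1/3}$, $\gamma_t=\min\{1,g_t\}$, and
$\eta_t=\gamma_tg_t/n^2$. For every adaptive adversary, every $T\geq1$, and
every expert $i$,
\[
\E\big[c^{\bfpl}_{1:T}-c^i_{1:T}\big]\leq\tfrac52\,Tg_T
=\tfrac52\Big(Tn\sqrt{\log n}\Big)^{\frac23}.
\]
\end{Theorem}

\begin{Proof}
The regret never exceeds $T$, so assume $g_T<1$. Condition on $\Hist_t$ and
$q_t$, which fixes $c_t$, $I_t$, and $\Delta_t$. Then $\hat c_t^{I_t}$ equals
$nc_t^{I_t}/\gamma_t$ with probability $\gamma_t/n$ and is zero otherwise.
Therefore
\begin{equation}\label{eqKey}
\E\min\{\hat c_t^{I_t},\Delta_t\}
=\E\min\Big\{c_t^{I_t},\frac{\gamma_t}{n}\Delta_t\Big\}
\geq\E c_t^{I_t}-\Prob\Big(\Delta_t\leq\frac{n}{\gamma_t}\Big).
\end{equation}
By Proposition~\ref{propLead}, the last probability is at most
$\eta_tn/\gamma_t=\frac1ng_t$. Also, bFPL plays an expert other than $I_t$ with
probability $(1-\frac1n)\gamma_t\leq(1-\frac1n)g_t$. Together,
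$\E c_t^{\bfpl}\leq\E\min\{\hat c_t^{I_t},\Delta_t\}+g_t$. Now
Proposition~\ref{propProgress} gives
\begin{equation}\label{eqSum}
\E c^{\bfpl}_{1:T}-\E\min_j\hat c^j_{1:T}
\leq\frac{\log n}{\eta_T}+\sum_{t=1}^Tg_t\leq Tg_T+\tfrac32\,Tg_T,
\end{equation}
where we used $\eta_T=g_T^2/n^2$, $n^2\log n=Tg_T^3$, and
$\sum_{t\leq T}t^{-1/3}\leq\frac32T^{2/3}$. Finally,
$\E\min_j\hat c^j_{1:T}\leq\E\hat c^i_{1:T}=\E c^i_{1:T}$.
\end{Proof}

This completes the proof of Poland's theorem. We add a comment on its statement.
Against an adaptive adversary $c^i_{1:T}$ is random, and \cite{Pol05} expresses
the regret as a sum of conditional expectations. That sum has to be averaged
over the histories, as we have done. (For $n=2$ and $c_t\equiv(0,1)$, it equals
$T/2$ on any history in which expert 2 is never explored.) One can also ask for
more and choose the reference expert after the game. The original constant $4$
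is enough even for this, by a standard variance argument of the kind used in
\cite{DH06}.

\begin{Prop}\label{propHindsight} (Best expert in hindsight)
In the setting of Theorem~\ref{thMain},
\[
\E\big[c^{\bfpl}_{1:T}-\min_ic^i_{1:T}\big]
\leq4\Big(Tn\sqrt{\log n}\Big)^{\frac23}.
\]
\end{Prop}

\begin{Proof}
Again assume $g_T<1$. The minima of $\hat c_{1:T}$ and $c_{1:T}$ differ by at
most the Euclidean distance $D=\|\hat c_{1:T}-c_{1:T}\|$. The vectors
$\hat c_t-c_t$ are martingale differences, so
\[
\E D^2=\sum_{t=1}^T\E\|\hat c_t-c_t\|^2\leq\sum_{t=1}^T\E\|\hat c_t\|^2
\leq\sum_{t=1}^T\frac{n^2}{\gamma_t}\leq\frac{Tn^2}{g_T}
=\frac{(Tg_T)^2}{\log n}.
\]
Hence $\E D\leq Tg_T/\sqrt{\log2}<\frac32Tg_T$. Add this to (\ref{eqSum}).
\end{Proof}

\section{Learning from every round}\label{secAll}

The second algorithm of \cite{Pol05} always plays the leader, so its cost is
$c_t^{\fpl}=c_t^{I_t}$. An oracle supplies the probabilities
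$p_t^j=\Prob(I_t=j\,|\,\Hist_t)$, which are positive because the perturbations
are unbounded. The estimates are
\begin{equation}\label{eqIW}
\hat c_t^j=c_t^j/p_t^j\quad\mbox{if }j=I_t,\qquad
\hat c_t^j=0\quad\mbox{otherwise}.
\end{equation}
Now $\hat c_t$ depends on $q_t$, so we will evaluate the scores at an
independent draw. The following is \cite[Theorem~4]{Pol05}, with leading
constant $\frac32$ in place of $2$.

\begin{Theorem}\label{thAll}
Run FPL with the estimates (\ref{eqIW}) and
$\eta_t=\sqrt{\frac{\log n}{2nt}}$. For every adaptive adversary, every
$T\geq1$, and every expert $i$,
\[
\E\big[c^{\fpl}_{1:T}-c^i_{1:T}\big]
\leq\frac{\log n}{\eta_T}+\frac n2\sum_{t=1}^T\eta_t
\leq\tfrac32\sqrt{2Tn\log n}.
\]
\end{Theorem}

\begin{Proof}
Take copies $\bar q_t$ of the perturbations that are independent of the whole
game. Let $\bar I_t$ and $\bar\Delta_t$ be the leader and the lead obtained from
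$\hat c_{<t}$ and $\bar q_t$. Proposition~\ref{propProgress} applies to them.
Conditionally on the game, $\bar I_t$ has distribution $p_t$, and
Proposition~\ref{propLead} gives
\[
\E_{\bar q_t}\min\{\hat c_t^{\bar I_t},\bar\Delta_t\}
=\sum_{j=1}^n\int_0^{\hat c_t^j}
\Prob_{\bar q_t}(\bar I_t=j,\ \bar\Delta_t>a)\,da
\geq\sum_{j=1}^np_t^j\Big(\hat c_t^j-\frac{\eta_t}2(\hat c_t^j)^2\Big).
\]
Given $\Hist_t$, the estimate $\hat c_t^j$ has mean $c_t^j$ and second moment at
most $1/p_t^j$. So the right-hand side has expectation at least
$\E c_t^{\fpl}-n\eta_t/2$. Summing over $t$ and using
$\E\min_j\hat c^j_{1:T}\leq\E c^i_{1:T}$ proves the first inequality. The second
follows from $\sum_{t\leq T}t^{-1/2}\leq2\sqrt T$.
\end{Proof}

\subsection{A variant without the oracle}

The geometric resampling of Neu and Bart\'ok \cite{NB16} fits the same proof.
After playing $I_t$, redraw the perturbation until the same leader comes up. Let
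$K_t$ be the number of redraws, and use $K_t$ in place of $1/p_t^j$ in
(\ref{eqIW}). Given $\Hist_t$ and $I_t=j$, the variable $K_t$ is geometric, with
mean $1/p_t^j$ and second moment at most $2/(p_t^j)^2$. Thus $\hat c_t^j$
remains unbiased, and the bound on its second moment doubles. The regret is then
at most
\[
\frac{\log n}{\eta_T}+n\sum_{t=1}^T\eta_t\leq2\sqrt{2Tn\log n}.
\]
This is the bound that \cite{Pol05} proves with the oracle, here obtained from
$\E K_t=n$ redraws per round.

\section{Discussion}\label{secDiscussion}

The proof of Theorem~\ref{thMain} can be summarized as follows.

\begin{quote}\itshape
The best score starts at zero and never exceeds the score of the reference
expert. In each round it rises on average by at least the cost of the leader,
unless the lead is small. The lead is rarely small.
\end{quote}

Compared with the two methods of Section~\ref{secIntro}, we still need
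memorylessness, the expected maximum of $n$ exponentials, and a telescoping sum.
The normalization (\ref{eqScore}) removes the initial value of the potential and
all terms due to the changing learning rate. The identity in (\ref{eqKey})
removes the comparison of feasible and infeasible FPL in the first method, and
the gradient, Hessian, and Taylor remainder in the second. The same identity
also converts the leader's estimated cost into its true cost. We have not
treated the Monte Carlo estimator or the infinite expert classes of
\cite[Theorems~6 and~7]{Pol05}.

We close with a remark on \emph{oblivious} adversaries, who fix all costs in
advance. The discussion in \cite{Pol05} proposes an informal principle: for a
master that samples independently on the basis of cumulative scores, bounds
against oblivious adversaries carry over to adaptive ones. Our proof does not
use it, and under bandit feedback it cannot be taken as a black box.

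For an example, let $n=2$. In rounds 1 and 2 the master plays uniformly and uses
the estimates (\ref{eqIW}). In rounds $3,\dots,16$ it leaves the estimates
unchanged. It plays expert 2 if $\hat c_{1:2}\in\{(4,0),(0,4)\}$, expert 1 if
$\hat c_{1:2}=(2,2)$, and uniformly otherwise. Afterwards it may follow any
strategy. If the first two cases have probabilities $\alpha$ and $\beta$, then
expert 2 is played with probability $\frac12(1+\alpha-\beta)$. For costs fixed
in advance,
\[
\alpha-\beta=\tfrac14(x_1^1-x_1^2)(x_2^1-x_2^2),
\]
where $x_t^j\in\{0,1\}$ indicates whether $c_t^j=1$. So each expert is played
with probability at least $\frac38$ in each of the first 16 rounds, and the
expected regret at $T=16$ is at most $10$. An adaptive adversary can choose
$c_1=(1,1)$, charge $1$ in round 2 only to the expert played in round 1, and
then continue with $(0,1)$. This gives $\alpha=\frac12$ and $\beta=0$, so the
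expected regret against expert 1 is $14\cdot\frac34=10.5$. What does carry over
to adaptive adversaries is an inequality such as
Proposition~\ref{propProgress}, which holds however the estimates depend on the
past.

\end{document}
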